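# Submodularity, Markov dependence and correlation gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

When only the marginal probabilities of $n$ Bernoulli inputs are known, independent inputs attain at least a $1-1/e$ fraction of the largest possible expected value of a nonnegative monotone submodular function. We ask what remains of this guarantee when the inputs are known to be correlated. Suppose that the joint distribution of every $r+1$ consecutive inputs is given. We compare the largest expected value consistent with these data to the value under the Markov chain of order $r$ that they define. The supremum of this ratio over all $n$, all data and all such functions is: (a) exactly $\sqrt e/(\sqrt e-1)\approx 2.541$ for $r=1$, (b) at most $13^{2^r}$ for every $r$, and (c) at least $2^{2^{r-1}-2}$ for $r\ge2$. Parts (b) and (c) come from a result on processes with $q$ states. Replacing such a process by the Markov chain with the same one-step marginals loses a factor of at most $13^q$, whatever the length of the process, and no bound below $2^{q-2}$ is possible. We give applications to distributionally robust optimization and Markov decision processes.

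**Keywords:** Submodularity, correlation gap, overlapping marginals, Markov chains, distributionally robust optimization

## 1. Introduction

The correlation gap measures the error made by treating random inputs as independent when only their marginal probabilities are known. For monotone submodular functions it is at most $e/(e-1)$ (Calinescu et al., 2007; Agrawal et al., 2012). In *Submodularity, pairwise independence and correlation gap*, cited below as [RN], Ramachandra and Natarajan add the information that each pair of inputs is uncorrelated. Their conjectured $4/3$ bound has since been disproved (Ramachandra and Natarajan, 2026), and the worst case of their ratio has been determined (Ramachandra, 2026).

We start from a different observation in [RN]. The independent distribution is within a factor $e/(e-1)$ of the best pairwise independent one, and this is tight. Thus a single distribution, chosen without looking at the function, represents the whole ambiguity set. The last section of [RN] turns to correlated inputs. Once a nonzero correlation is prescribed, however, the independent distribution is no longer feasible. Does its natural replacement, the feasible distribution of maximum entropy, have a similar guarantee? We answer this when the known dependence is among consecutive inputs, as in a time series.

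### 1.1. Preliminaries

Throughout, $f:2^{[n]}\to\mathbb R_+$ is monotone and submodular, and $f(S\mid T)=f(S\cup T)-f(T)$. This marginal value is nondecreasing and subadditive in $S$ and nonincreasing in $T$. It also satisfies
$$f(S\mid T)\le f(S\mid R)+f(R\mid T).\tag{1}$$
We identify a set with its indicator vector $(c_1,\dots,c_n)$.

**Definition 1** For $\boldsymbol x\in[0,1]^n$, the *concave closure* $f^+(\boldsymbol x)$ is the maximum of $\mathbb E f(S)$ over distributions with $\mathbb P(i\in S)=x_i$ for all $i$. The *upper pairwise independent extension* $f^{++}(\boldsymbol x)$ adds the constraints $\mathbb P(i,j\in S)=x_ix_j$ for $i\neq j$. The *multilinear extension* $F(\boldsymbol x)$ is the expected value under mutual independence.

**Theorem 2** (Calinescu et al., 2007; Agrawal et al., 2012; [RN], Appendix A.2) *We have $F(\boldsymbol x)\le f^{++}(\boldsymbol x)\le f^+(\boldsymbol x)\le \frac e{e-1}F(\boldsymbol x)$. The constant is best possible for both $f^+/F$ and $f^{++}/F$.*

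## 2. Set functions with locally correlated random inputs

### 2.1. Window marginals and two extensions

Fix $0\le r<n$. A *window* is a set of $r+1$ consecutive inputs. Let $\boldsymbol p$ specify a joint distribution on each window, and assume that the set $\Theta(\boldsymbol p)$ of distributions on $\{0,1\}^n$ with these marginals is nonempty.

**Definition 3 (Window closure and Markov extension)** Put
$$f_r^+(\boldsymbol p)=\max_{\theta\in\Theta(\boldsymbol p)}\ \sum_S\theta(S)f(S).\tag{2}$$
Let $F_r(\boldsymbol p)$ be the expected value of $f$ when each $c_i$ in turn is drawn from its conditional distribution under $\boldsymbol p$ given the preceding $\min(r,i-1)$ inputs. The *correlation gap of order $r$* is
$$\kappa_r=\sup_{n,f,\boldsymbol p}\ f_r^+(\boldsymbol p)/F_r(\boldsymbol p),\qquad\text{where }0/0=1.$$

The distribution defining $F_r$ is a Markov chain of order $r$, in general not time homogeneous. By the chain rule for entropy, it is the member of $\Theta(\boldsymbol p)$ of maximum entropy. For $r=0$ we recover $f^+$ and $F$, so $\kappa_0=e/(e-1)$.

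For $r\ge1$, Theorem 2 does not even show that $\kappa_r$ is finite. If all inputs are equal, $x_i=1/n$ and $f(S)=\min(|S|,1)$, then the chain has value $1/n$ while $f^+(\boldsymbol x)=1$. A proof must therefore use the window constraints.

### 2.2. Key contributions

We make no assumption on the sign or strength of the correlations, on stationarity, or on mixing.

a) $\kappa_1=\sqrt e/(\sqrt e-1)$ (Theorem 8).

b) $\kappa_r\le13^{2^r}$ for every $r$. More generally, the loss is at most $13^q$ for processes with $q$ states (Theorem 9 and Corollary 11).

c) The worst-case loss with $q\ge2$ states is at least $2^{q-2}$, and $\kappa_r\ge2^{2^{r-1}-2}$ for $r\ge2$ (Theorem 13).

In particular, $\log\kappa_r=\Theta(2^r)$. The guarantee is independent of $n$ for every window length, but it deteriorates very quickly as the model is fitted to longer windows. Sections 3, 4 and 5 prove a), b) and c), respectively.

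**Remark 4** The upper bounds persist when further marginals of the chain are imposed, since the feasible set only shrinks. In particular, replace the products $x_ix_j$ in the program for $f^{++}$ by the pair probabilities of any first-order Bernoulli Markov chain. Its value is then at most $\sqrt e/(\sqrt e-1)$ times the value of the chain. Our lower bounds concern (2) only.

### 2.3. Applications and related work

1. *Distributionally robust optimization.* Suppose that each decision $y$ has a nonnegative monotone submodular cost function $f_y$. A decision minimizing the expected cost under the Markov chain is then a $\kappa_r$-approximation for minimizing the worst expected cost over $\Theta(\boldsymbol p)$. The closest model is that of Padmanabhan and Natarajan (2019). They compute tight tail bounds for Bernoulli sums with bivariate marginals on a tree, and compare them numerically with the conditionally independent distribution.

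2. *Markov decision processes.* Given a history-dependent policy, the Markov policy that plays $a$ in state $s$ at time $t$ with probability $\mathbb P(a_t=a\mid s_t=s)$ preserves every additive expected reward (Derman and Strauch, 1966). Now let the reward be a nonnegative monotone submodular function of the set of transitions made. With $q$ states, Theorem 9 shows that the same policy retains at least a $13^{-q}$ fraction of the expected reward, for every finite horizon and action set. For such rewards, Prajapat et al. (2023) give guarantees under bounded curvature, Wang et al. (2020) round by exchanging sub-trajectories, and Rohwedder and Zenklusen (2026) round a recursively strengthened linear program.

3. *Finite nonhomogeneous chains.* The decomposition-separation theorem (see Sonin, 2008) splits a chain with boundedly many states into parts between which the total flow is finite. It is a qualitative precedent for Theorem 9, concerning cuts rather than submodular functions.

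### 2.4. Assumptions

We assume $f(\emptyset)=0$. A bound $\kappa\ge1$ for $f-f(\emptyset)$ implies the same bound for $f$.

## 3. Tight bound for $r=1$

In Sections 3.1 and 3.2, $Z_1,\dots,Z_n$ is a Bernoulli Markov chain of full support with $\operatorname{Cov}(Z_i,Z_{i+1})\ge0$ for all $i$. Its time reversal and its complement have the same properties. Put $Z_0=Z_{n+1}=0$.

We generate the chain from independent uniform variables $\xi_i$ by setting $Z_i=1$ exactly when $\xi_i>\mathbb P(Z_i=0\mid Z_{i-1})$. This writes $Z=\zeta(\xi)$, and the sign condition makes $\zeta$ nondecreasing.

### 3.1. Two properties of positively correlated chains

Given weights $\nu(I)\ge0$ on the nonempty intervals $I\subseteq[n]$, let each interval arrive according to an independent Poisson process of rate $\nu(I)$. The first lemma is the nonhomogeneous form of Theorem 3.1 of Forsström et al. (2024).

**Lemma 5** *There are weights $\nu\ge0$ for which the union of the intervals arriving by time $1$ is distributed as $\{i:Z_i=1\}$. For distinct $i,j\in\{0,\dots,n+1\}$, they satisfy*
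$$\nu\{I:j\in I,\ i\notin I\}=-\log\mathbb P(Z_j=0\mid Z_i=0).\tag{3}$$

**Proof** See Appendix A.1. ■

The second lemma will let us handle correlations of both signs.

**Lemma 6** *Fix $D\subseteq[n]$, and put $S_1(z)=\{i\in D:z_i=1\}$ and $S_0(z)=\{i\in[n]\setminus D:z_i=0\}$. If $Z'$ is an independent copy of $Z$, then*
$$\mathbb E f(S_1(Z)\cup S_0(Z))\ge\mathbb E f(S_1(Z)\cup S_0(Z')).$$

**Proof** See Appendix A.2. ■

### 3.2. Key inequality

A *run* of a binary vector is a maximal interval of ones. For a random vector $Y$, let $\rho_Y(I)$ be the probability that $I$ is a run.

**Lemma 7** *Suppose that $Y$ and $Z$ have the same marginals on consecutive pairs, and let $\nu$ be as in Lemma 5. Every monotone submodular $g$ with $g(\emptyset)=0$ satisfies*
$$\sum_I\rho_Y(I)g(I)\le2\sum_I\nu(I)g(I).$$

**Proof** *Step 1: on intervals, $g$ is a cut function.* For $1\le i<j\le n$ define
$$w_{ij}=g([i,j-1])+g([i+1,j])-g([i,j])-g([i+1,j-1]).$$
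For $i,j\in[n]$ also define $w_{0j}=g(j\mid[1,j-1])$ and $w_{i,n+1}=g(i\mid[i+1,n])$, and put $w_{0,n+1}=0$. All these weights are nonnegative. For $I=[a,b]$, telescoping gives
$$\sum_{j\in I}\ \sum_{0\le i<a}w_{ij}=\sum_{j\in I}g(j\mid[a,j-1])=g(I).$$
Symmetrically, $\sum_{i\in I}\sum_{j>b}w_{ij}=g(I)$. Let $\mathcal S_{ij}$ be the family of intervals containing exactly one of $i$ and $j$. Then
$$2g(I)=\sum_{0\le i<j\le n+1}w_{ij}\mathbb 1[I\in\mathcal S_{ij}].$$
It therefore suffices to prove $\rho_Y(\mathcal S_{ij})\le2\rho_Z(\mathcal S_{ij})\le2\nu(\mathcal S_{ij})$ for each $i<j$.

*Step 2: the first inequality.* If $i=0$ or $j=n+1$, then $\rho_Y(\mathcal S_{ij})=\rho_Z(\mathcal S_{ij})$. Otherwise put
$$z_k=\mathbb P(Z_k=1),\qquad b_k=\mathbb P(Z_{k-1}=0,Z_k=1),\qquad N_k=z_i+\sum_{l=i+1}^kb_l.$$
For both $Y$ and $Z$, the expected number of runs meeting $[i,k]$ is $N_k$. In particular $N_k\ge z_k$. Write $N=N_j$, $\alpha=z_i/N$ and $\beta=z_j/N$.

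The probability that one run of $Y$ contains both $i$ and $j$ is at least $\max(0,z_i+z_j-N)$. Hence
$$\rho_Y(\mathcal S_{ij})\le N\min(\alpha+\beta,\ 2-\alpha-\beta).$$
For $Z$, the Markov property shows that the same probability equals
$$z_j\prod_{k=i+1}^j\Big(1-\frac{b_k}{z_k}\Big)\le z_j\prod_{k=i+1}^j\frac{N_{k-1}}{N_k}=N\alpha\beta.$$
Hence $\rho_Z(\mathcal S_{ij})\ge N(\alpha+\beta-2\alpha\beta)$. With $s=\alpha+\beta\in[0,2]$, we conclude from
$$2(\alpha+\beta-2\alpha\beta)\ge s(2-s)\ge\min(s,2-s).\tag{4}$$

*Step 3: the second inequality.* Restart the chain from state $0$ at time $i$, using the same variables $\xi_{i+1},\xi_{i+2},\dots$. The restarted chain stays below $Z$, and agrees with it from the first zero of $Z$ at or after time $i$. If a run of $Z$ contains $j$ but not $i$, such a zero occurs before $j$. By (3),
$$\rho_Z\{I:j\in I,\ i\notin I\}\le\mathbb P(Z_j=1\mid Z_i=0)\le\nu\{I:j\in I,\ i\notin I\}.$$
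Time reversal gives the same bound with $i$ and $j$ exchanged. Adding the two bounds completes the proof. ■

For $s\le1$, the inequality between the outer terms of (4) is inequality $I_1$ of [RN], which yields the constant $4/3$ there. Here it yields the factor $2$, and hence the square root in the next theorem.

### 3.3. Main result with $r=1$

**Theorem 8** *For any nonnegative monotone submodular $f$ and any feasible marginals $\boldsymbol p$ on consecutive pairs,*
$$F_1(\boldsymbol p)\ge(1-e^{-1/2})f_1^+(\boldsymbol p).$$
*The constant is best possible as $n\to\infty$. Thus $\kappa_1=\sqrt e/(\sqrt e-1)$.*

**Proof** Take $\theta\in\Theta(\boldsymbol p)$ and let $V=\mathbb E_\theta f$. The law of the associated Markov chain depends continuously on $\theta$, so we may assume that $\theta$ has full support.

Proceeding from left to right, choose $D\subseteq[n]$ so that complementing the inputs outside $D$ makes all consecutive covariances nonnegative. Let $Y$ and $Z$ be the vectors obtained in this way from $\theta$ and from the chain. The original random sets are $S_1(Y)\cup S_0(Y)$ and $S_1(Z)\cup S_0(Z)$.

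We apply the Poisson clock argument of Calinescu et al. (2007) to intervals. Let $\nu_1$ and $\nu_0$ be the weights of Lemma 5 for $(Z_i)_{i\in[n]}$ and $(1-Z_i)_{i\in[n]}$, and run the two families of Poisson processes independently. An arrival $I$ in the first family contributes $I\cap D$, and one in the second contributes $I\setminus D$. Let $Q_t$ be the union of the contributions up to time $t$, and put $\varphi(t)=\mathbb E f(Q_t)$. Lemmas 5 and 6 give $F_1(\boldsymbol p)\ge\varphi(1)$.

Apply Lemma 7 to each family, conditionally on $Q_t$, and take $Y$ independent of $Q_t$. Then
$$\begin{aligned}
\varphi'(t)&=\mathbb E\sum_I\big[\nu_1(I)f(I\cap D\mid Q_t)+\nu_0(I)f(I\setminus D\mid Q_t)\big]\\
&\ge\tfrac12\,\mathbb E\sum_I\big[\rho_Y(I)f(I\cap D\mid Q_t)+\rho_{1-Y}(I)f(I\setminus D\mid Q_t)\big]\\
&\ge\tfrac12\,\mathbb E f(S_1(Y)\cup S_0(Y)\mid Q_t)&&\text{[subadditivity]}\\
&\ge\tfrac12\,(V-\varphi(t))&&\text{[monotonicity]}.
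\end{aligned}$$
Since $\varphi(0)=0$, we obtain $\varphi(1)\ge(1-e^{-1/2})V$.

For tightness, let $n=2N-1$ with $N\ge2$, and let $f(S)$ indicate that $S$ contains an odd number. Let $\boldsymbol p$ come from the set $\{2K-2,2K-1,2K\}\cap[n]$, where $K$ is uniform on $[N]$. Then $f_1^+(\boldsymbol p)=1$.

Under the chain, if input $2k-1$ is absent, input $2k$ is present with probability $1/(N-1)$. Input $2k+1$ is present with probability $1/2$ when $2k$ is present, and is otherwise absent. Therefore
$$F_1(\boldsymbol p)=1-\Big(1-\frac1N\Big)\Big(1-\frac1{2(N-1)}\Big)^{N-1}\longrightarrow1-e^{-1/2}.\qquad■$$

## 4. Upper bound for general $r$

The preceding proof relies on the fact that excluding one of two states determines the other. Larger state spaces need a different argument, which we give for random paths.

A *network of width $q$* has layers of nodes numbered $0,\dots,m$, each of size at most $q$. The first and last layers consist of a single source and a single sink. Finitely many arcs lead from each layer to the next, and parallel arcs are allowed. Each arc $e$ carries a set $A_e\subseteq[n]$. For a path $P$, write $A(P)=\bigcup_{e\in P}A_e$.

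Let $Y$ be any random source-sink path, and delete all nodes and arcs that it uses with probability zero. Its *Markov version* $X$ is the walk that leaves a node $v$ along an arc $e$ with probability $\mathbb P(e\in Y\mid v\in Y)$. The paths $X$ and $Y$ use each arc with the same probability.

**Theorem 9** *For any random source-sink path $Y$ in a network of width $q$, with Markov version $X$, and any nonnegative monotone submodular $f$,*
$$\mathbb E f(A(Y))\le13^q\,\mathbb E f(A(X)).$$

### 4.1. Markings

We construct a dual feasible solution by attaching sets to nodes, one node per layer at a time.

A *marking* is a collection of marked nodes $v$, each with a label $B_v\subseteq[n]$. The source and sink are always marked and have empty labels. A *segment* is a path with at least one arc whose only marked nodes are its two ends. For a path $P$, let $B(P)$ be the union of $A(P)$ and the labels of its marked nodes.

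For a segment $P$ from $a$ to $b$, let $\pi(P)$ be the probability that $X$ contains $P$, and put
$$c^-(P)=f(B(P))-f(B_a),\qquad c^+(P)=f(B(P))-f(B_b).$$
The *cost* of the marking is
$$\Phi=\sum_P\pi(P)c^-(P)=\sum_P\pi(P)c^+(P).\tag{5}$$
The two sums agree because $c^--c^+$ telescopes to zero over the segments of $X$.

**Lemma 10** *A marking of cost $\Phi$ can be extended to one of cost at most $13\Phi$ that has a new marked node in every layer not already fully marked.*

**Proof** We mark the nodes along several random reference paths and bound the expected cost of the result. Throughout, $B(\cdot)$, $c^\pm$, $\pi$ and the word "segment" refer to the old marking.

*Step 1: the reference paths.* Run the walk from an unmarked node $v$ until it reaches a marked node, and let $\tau$ be the layer where it stops. Let $U$ be an independent uniform variable on $(0,1)$, and let $\mu(v)$ be the least median of $\tau+U$. If $v$ lies in layer $s$, then $\mu(v)>s+1$.

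Let $s_1$ be the first layer with an unmarked node. Given $s_k$, choose an unmarked node $y_k$ in that layer with largest $\mu(y_k)$, and put
$$\mu_k=\mu(y_k),\qquad I_k=\{s_k,\dots,\lfloor\mu_k\rfloor-1\}.$$
Let $s_{k+1}$ be the first layer numbered at least $\lfloor\mu_k\rfloor$ that has an unmarked node. If there is none, put $\mu_{k+1}=\infty$ and stop. The numbers $\mu_k$ increase. The blocks $I_k$ are disjoint and cover every layer that has an unmarked node.

For the walk from $y_k$,
$$\mathbb P(\mu_k<\tau+U\le\mu_{k+1})\ge\tfrac14.\tag{6}$$
Indeed, $\tau+U>\mu_k$ has probability $1/2$, which settles the last block. For any other block, $\tau+U>\mu_{k+1}$ first requires $\tau\ge s_{k+1}+1>\mu_k$, which has probability at most $1/2$. Given this and the node reached in layer $s_{k+1}$, it has probability at most $1/2$, by the choice of $y_{k+1}$. This proves (6).

Independently for each $k$, let $R_k$ be the stopped walk from $y_k$ conditioned on the event in (6). Let $p_k$ be the unconditioned law of that walk, and put $\omega_k(t)=\mathbb P(\mu_k<t+U\le\mu_{k+1})$. Writing $\tau(R)$ for the last layer of a path $R$, we have
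$$\mathbb P(R_k=R)=\gamma_k\,\omega_k(\tau(R))\,p_k(R),\qquad\gamma_k\le4,\qquad\sum_k\omega_k(t)\le1,\tag{7}$$
where $\gamma_k$ is a normalizing constant.

Since $\tau(R_k)\ge\lfloor\mu_k\rfloor$, the path $R_k$ has an unmarked node $v$ in each layer of $I_k$. Mark each such $v$, and label it with the remainder of the path:
$$B_v=B(\text{the part of }R_k\text{ from }v\text{ to its end}).$$

*Step 2: hybrid segments.* A *meeting* of a segment $P$ with $R_k$ is a common node in a layer of $I_k$. If there is one, let $H_k=H_k(P)$ be the segment that follows $P$ up to the first meeting and $R_k$ afterwards. We claim that every segment $H$ satisfies
$$\sum_k\sum_P\pi(P)\,\mathbb P(P\text{ meets }R_k,\ H_k(P)=H)\le4\pi(H).\tag{8}$$

Exchange the tails of $P$ and $R=R_k$ at their first meeting, as in Karlin and McGregor (1959). This gives $H$ and a stopped path $R'$ from $y_k$. The map $(P,R)\mapsto(H,R')$ is injective, since the first meeting is unchanged. The same transitions occur in both pairs, so $\pi(P)p_k(R)=\pi(H)p_k(R')$. Also $\tau(R)=\tau(H)$. Summing over $R'$ and using (7) bounds the $k$th term of (8) by $4\omega_k(\tau(H))\pi(H)$. Summing over $k$ proves (8).

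The new marks cut each segment $P$ into pieces. A piece $P[u,v]$ from $u$ to $v$ has cost $f(A(P[u,v])\cup B_v\mid B_u)$. The new marking costs the sum of these quantities over all $P$ and all pieces, weighted by $\pi(P)$. Call a piece *inner* if both its ends are meetings with the same $R_k$, and *outer* otherwise.

*Step 3: outer pieces.* Let $P$ start at $a$, and let $P[u,v]$ be an outer piece. Either $v$ is the first meeting with some $R_l$, in which case put $H=H_l$, or $v$ is the end of $P$, in which case put $H=P$. In both cases $H$ starts at $a$ and $A(P[u,v])\cup B_v\subseteq B(H)$. By (1), the piece costs at most
$$f(B(H)\mid B_u)\le c^-(H)+f(B_a\mid B_u).$$
The last term is zero if $u=a$. Otherwise $u$ is the last meeting with some $R_k$. Then $B_u$ contains the label at the end of $H_k$, while $B_a\subseteq B(H_k)$, so that term is at most $c^+(H_k)$. The outer pieces of $P$ therefore cost at most
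$$c^-(P)+\sum_{k:\,P\text{ meets }R_k}\big(c^-(H_k)+c^+(H_k)\big).\tag{9}$$

*Step 4: inner pieces.* Let $u,v$ be consecutive meetings of $P$ with $R_k=R$. Since $B_v\subseteq B_u$, the piece between them costs at most $f(A(P[u,v])\mid B_v)$.

Fix $k,u,v$, and consider the pairs $(P,R)$ for which $u,v$ are consecutive meetings. Exchanging $P[u,v]$ with $R[u,v]$ is an involution on these pairs. It preserves $B_v$ and, by (7), the weight $\pi(P)\mathbb P(R_k=R)$. In the weighted sum we may therefore replace our bound by
$$f(A(R[u,v])\mid B_v)=f(B_u)-f(B_v).$$
For fixed $P$ and $R$, these differences telescope over the meetings in $I_k$. Every label involved lies between the label at the end of $H_k$ and $B(H_k)$. Their sum is thus at most $c^+(H_k)$.

Combining this with (9), and then applying (8) and (5), bounds the expected cost of the new marking by
$$\Phi+4\sum_H\pi(H)\big(c^-(H)+2c^+(H)\big)=13\Phi.$$
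Some outcome of the reference paths has cost at most this expectation. ■

### 4.2. Main result with general $r$

**Proof of Theorem 9** When only the source and sink are marked, $\Phi=\mathbb E f(A(X))$. After at most $q$ applications of Lemma 10, every node is marked and the cost is at most $13^q\,\mathbb E f(A(X))$. The segments are now single arcs, which $X$ and $Y$ use with equal probabilities. The final cost is therefore
$$\mathbb E\sum_{e=(u,v)\in Y}f(A_e\cup B_v\mid B_u).$$
Each term is at least the marginal value of $A_e\cup B_v$ given all sets and labels met earlier on $Y$. The sum is thus at least $f(B(Y))\ge f(A(Y))$. ■

**Corollary 11** *For every $r\ge0$, we have $\kappa_r\le13^{2^r}$.*

**Proof** For $0<i<n$, let the nodes in layer $i$ record the last $\min(i,r)$ inputs up to $c_i$. From each node in layer $i-1$, where $i\in[n]$, draw one arc for each value of $c_i$. It carries $\{i\}$ if $c_i=1$ and $\emptyset$ otherwise. The width is at most $2^r$. Each $\theta\in\Theta(\boldsymbol p)$ defines a random path whose Markov version is the chain of Definition 3. Apply Theorem 9. ■

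## 5. Lower bound for general $r$

It is convenient to describe random paths by moving fluid among $q$ tanks. A *schedule* is a finite sequence of transfers, each moving a specified portion of the fluid from one tank to another. Following a uniformly random particle gives a path $Y$ in a network of width $q$, whose nodes are (time, tank) pairs together with a source and a sink.

The Markov version $X$ follows a particle in the *stirred run*. This run transfers the same volumes, but mixes every tank perfectly before each transfer.

### 5.1. A recursive construction

An *exchanger of depth $d$* between tanks $\mathsf A$ and $\mathsf B$ is a schedule that swaps a prescribed unit of fluid in $\mathsf A$ with a prescribed unit in $\mathsf B$, and moves no other fluid. It may use $d$ auxiliary tanks, which are empty at the start and at the end.

In the stirred run, a particle makes a *passage* from $\mathsf A$ to $\mathsf B$ each time it leaves $\mathsf A$ and next enters $\{\mathsf A,\mathsf B\}$ at $\mathsf B$. The total volume of these passages is the *leak* of the exchanger. It does not depend on what else $\mathsf A$ and $\mathsf B$ contain. By conservation of volume, it equals the volume of passages from $\mathsf B$ to $\mathsf A$. Scaling all transfers scales the leak by the same factor.

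**Lemma 12** *For every $d\ge0$, the infimum of the leaks of exchangers of depth $d$ is at most $2^{-d}$.*

**Proof** For $d=0$, two direct transfers give leak $1$. Suppose that we have an exchanger of depth $d$ with leak $\epsilon$. We add a middle tank $\mathsf C$ and reuse the same $d$ auxiliary tanks on both sides of it, in the manner of the recursion of Savitch (1970).

Fix an integer $M\ge2$. Call the prescribed units in $\mathsf A$ and $\mathsf B$ the $a$-fluid and the $b$-fluid.

1. Move volume $1/M$ of $a$-fluid from $\mathsf A$ to $\mathsf C$.
2. Perform $M^2-M$ rounds. In each round, use the given exchanger to swap volume $1/M^2$ of $a$-fluid in $\mathsf C$ with $b$-fluid in $\mathsf B$. Then use it to swap this $b$-fluid with $a$-fluid in $\mathsf A$.
3. Empty $\mathsf C$ into $\mathsf B$, and move the remaining volume $1/M$ of $b$-fluid from $\mathsf B$ to $\mathsf A$.

This is an exchanger of depth $d+1$, and each of its small exchanges has leak $\eta=\epsilon/M^2$. In the stirred run, call a particle red if its latest visit to $\{\mathsf A,\mathsf B\}$ was to $\mathsf A$, and blue otherwise.

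Suppose that $\mathsf C$ has red fraction $h$ at the start of a round. During the exchange with $\mathsf B$, only blue fluid enters the system formed by $\mathsf C$ and the auxiliary tanks. The red fraction of these tanks therefore never exceeds $h$. The future of a particle leaving $\mathsf C$ is independent of its color, so the red volume reaching $\mathsf B$ is at most $h\eta$.

After this exchange, the blue fraction of $\mathsf C$ is at most $1-h+M\eta$. By the same argument, the blue volume reaching $\mathsf A$ during the second exchange is at most $(1-h+M\eta)\eta$.

Each round thus completes passages of volume at most $\eta(1+M\eta)$, counting both directions together. Step 3 adds at most $2/M$. Since the two directions have equal totals, the new leak is at most
$$\frac\epsilon2\Big(1+\frac\epsilon M\Big)+\frac1M,$$
which tends to $\epsilon/2$ as $M\to\infty$. ■

### 5.2. From tanks to Bernoulli inputs

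**Theorem 13** *For $q\ge2$, the factor $13^q$ in Theorem 9 cannot be replaced by a number smaller than $2^{q-2}$. For $r\ge2$, we have $\kappa_r\ge2^{2^{r-1}-2}$. Both statements already hold for functions of the form $f(S)=\min(|S\cap J|,1)$.*

**Proof** Take an exchanger of depth $q-2$ with leak $\epsilon$. Start with one unit of fluid in $\mathsf A$ and $N$ units in $\mathsf B$. Apply the exchanger $N$ times, bringing a new unit into $\mathsf A$ each time. Let the arcs that represent transfers into $\mathsf A$ carry $J=\{1\}$, and let all other arcs carry $\emptyset$.

Under the schedule, volume at least $N$ is transferred into $\mathsf A$ at some time. In the stirred run, the volume that ever visits $\mathsf A$ is at most $1+N\epsilon$. Hence
$$\frac{\mathbb E f(A(Y))}{\mathbb E f(A(X))}\ge\frac N{1+N\epsilon}.$$
Letting $N\to\infty$ and applying Lemma 12 proves the first statement.

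For the second, take $q=2^{r-1}$ and name the tanks by words in $\{0,1\}^{r-1}$. Each particle writes a sequence of rows of $r$ bits, where a row is a flag followed by a tank name. The first row is $(0,u)$, with $u$ the initial tank of the particle. For a transfer from $w$ to $w'$, a moved particle writes $(1,w')$ and then $(0,w')$. Every other particle writes $(0,u)$ twice, with $u$ its current tank. Concatenate the rows written by a uniformly random particle, and let $\boldsymbol p$ be the window marginals of this vector.

After the first row, the preceding $r$ bits always contain exactly one flag. Together with the position, they determine the next bit, except at the first flag of a transfer. Indeed, a name bit is copied from the previous row if the current flag is $0$, and is taken from $w'$ if it is $1$. The second flag of a transfer is always $0$.

At the first flag of a transfer, the preceding $r$ bits are $(0,u)$. The flag is then $1$ with conditional probability equal to the fraction of tank $u$ that is being moved. The chain of order $r$ therefore encodes exactly the stirred run.

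Let $J$ consist of the positions of the first flags of transfers into $\mathsf A$. The same estimates give $f_r^+(\boldsymbol p)/F_r(\boldsymbol p)\ge N/(1+N\epsilon)$, and the second statement follows. ■

## 6. Conclusions, extensions and a conjecture

With marginals prescribed on windows of fixed length, the distribution of maximum entropy is within a constant factor of the largest expected value for every nonnegative monotone submodular function. The best constants for windows of one and two inputs are $e/(e-1)$ and $\sqrt e/(\sqrt e-1)$, and they grow doubly exponentially with the window length.

The arrangement of the inputs on a line matters. With pair marginals on a tree, the conditionally independent distribution can lose an unbounded factor (Appendix A.3).

We have not determined the best constant for the program with all pairs fixed in Remark 4. Nor have we determined the base of the exponential in Theorem 9, which our bounds place between $2$ and $13$. For coverage functions, we expect that an extra state can do essentially no more than the doubling in Lemma 12.

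**Conjecture 14** *For weighted coverage functions, Theorem 9 holds with $O(2^q)$ in place of $13^q$.*

## Appendix A.

### A.1. Proof of Lemma 5

Put $u_i=\mathbb P(Z_i=0)$. For $0\le i\le j\le n+1$, define
$$C_{ij}=\frac{\operatorname{Cov}(Z_i,Z_j)}{u_iu_j}=\frac{\mathbb P(Z_i=Z_j=0)}{u_iu_j}-1.$$
This vanishes if $i=0$ or $j=n+1$. The conditional expectation of $Z_{j+1}$ given the past is affine in $Z_j$. For $1\le i\le j\le n$, this gives
$$C_{i,j+1}=\beta_jC_{ij},\qquad\beta_j=1-\frac{\mathbb P(Z_{j+1}=0\mid Z_j=1)}{u_{j+1}}\in[0,1].$$
In particular, $C_{ij}\ge0$. By time reversal, $C_{i-1,j}=\alpha_iC_{ij}$ for some $\alpha_i\in[0,1]$ that does not depend on $j$. Define
$$\nu([i,j])=\log\frac{(1+C_{ij})(1+C_{i-1,j+1})}{(1+C_{i-1,j})(1+C_{i,j+1})}.$$
The numerator exceeds the denominator by $C_{ij}(1-\alpha_i)(1-\beta_j)\ge0$, so $\nu\ge0$. Telescoping gives $\nu\{I:I\supseteq[i,j]\}=\log(1+C_{ij})$. In particular, $\nu\{I:j\in I\}=-\log u_j$. Subtracting these two identities proves (3).

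Now let $T=\{t_1<\dots<t_k\}\subseteq[n]$ and $t_0=0$. Classify the intervals that meet $T$ by the first point of $T$ they contain. By (3), the Poisson union avoids $T$ with probability
$$\prod_{l=1}^k\mathbb P(Z_{t_l}=0\mid Z_{t_{l-1}}=0)=\mathbb P(Z_t=0\text{ for all }t\in T).$$
These probabilities determine the distribution, by inclusion-exclusion. ■

### A.2. Proof of Lemma 6

In $\mathbb E f(S_1(\zeta(\xi))\cup S_0(\zeta(\xi)))$, replace the coordinates of the second occurrence of $\xi$ by independent copies, one at a time. At any step, fix all other variables, and write the integrand as $\psi(s,t)=f(G(s)\cup H(t))$. Here $G(s)\subseteq D$ is nondecreasing and $H(t)\subseteq[n]\setminus D$ is nonincreasing.

For $s\le t$, the sets $G(s)\cup H(s)$ and $G(t)\cup H(t)$ have union $G(t)\cup H(s)$ and intersection $G(s)\cup H(t)$. Submodularity gives
$$\psi(s,s)+\psi(t,t)\ge\psi(s,t)+\psi(t,s).$$
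This inequality is symmetric in $s$ and $t$. Integrating it over independent uniform $s,t$ shows that the replacement cannot increase the expectation. ■

### A.3. Example of an unbounded gap on a tree

Take a center $o$ and paths $o,u_k,v_k$ for $k\in[N]$. Give the set $\{o,u_1,\dots,u_N\}$ weight $\sqrt N$ and each set $\{u_k,v_k\}$ weight $1$, and divide by the total weight $W=N+\sqrt N$. Let $f$ indicate that some $v_k$ is present. Its expected value is $N/W$.

Under the conditionally independent distribution with the same edge marginals, the expected value is at most
$$\mathbb P(o\in S)+\sum_k\mathbb P(o\notin S,\ u_k\in S)\,\mathbb P(v_k\in S\mid u_k\in S)=\frac1W\Big(\sqrt N+\frac N{1+\sqrt N}\Big)\le\frac{2\sqrt N}W.$$
The ratio is therefore at least $\sqrt N/2$.

## References

S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 60(1):150–162, 2012.

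G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. In *IPCO*, pages 182–196, 2007.

C. Derman and R. E. Strauch. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 37:276–278, 1966.

M. P. Forsström, N. Gantert, and J. E. Steif. Poisson representable processes. arXiv:2401.13412, 2024.

S. Karlin and J. McGregor. Coincidence probabilities. *Pacific Journal of Mathematics*, 9:1141–1164, 1959.

D. Padmanabhan and K. Natarajan. Tree bounds for sums of Bernoulli random variables: A linear optimization approach. arXiv:1910.06321, 2019.

M. Prajapat, M. Mutný, M. N. Zeilinger, and A. Krause. Submodular reinforcement learning. arXiv:2307.13372, 2023.

A. Ramachandra. Dimension dependent correlation gap bounds under restricted independence. arXiv:2609.02659, 2026.

[RN] A. Ramachandra and K. Natarajan. Submodularity, pairwise independence and correlation gap. Preprint.

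A. Ramachandra and K. Natarajan. Counterexample to a conjecture on the pairwise independent correlation gap using AI. arXiv:2606.19663, 2026.

L. Rohwedder and R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.

W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4:177–192, 1970.

I. M. Sonin. The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. *IMS Collections*, 4:1–15, 2008.

R. Wang, H. Zhang, D. S. Chaplot, D. Garagić, and R. Salakhutdinov. Planning with submodular objective functions. arXiv:2010.11863, 2020.
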